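\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{{\mathscr{C}}}
\newcommand{\D}{{\mathscr{D}}}
\newcommand{\F}{{\mathbf{F}}}
\newcommand{\G}{{\mathbf{G}}}
\renewcommand{\L}{{\mathscr{L}}}
\newcommand{\W}{{\mathscr{W}}}
\newcommand{\R}{{\mathbb{R}}}
\renewcommand{\S}{{\mathcal{S}}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\GS}{\geqslant}
\newcommand{\LS}{\leqslant}
\newcommand{\MU}{{\mathbf{M}}}
\newcommand{\NU}{{\mathbf{N}}}
\newcommand{\LEB}{{\mathcal{L}}}
\newcommand{\HAUS}{{\mathcal{H}}}
\newcommand{\MON}{{\mathrm{MON}}}
\newcommand{\BV}{{\mathrm{BV}}}
\newcommand{\RHO}{\varrho}
\newcommand{\EPS}{\varepsilon}
\newcommand{\ONE}{{\boldsymbol{1}}}
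\newcommand{\COPT}{{\mathscr{K}}}

\DeclareMathOperator{\COF}{cof}
\DeclareMathOperator{\TRACE}{tr}
\DeclareMathOperator{\SPT}{spt}
\DeclareMathOperator{\DIST}{dist}

\numberwithin{equation}{section}

\title[Regularity of Stresses]
  {The Regularity of Stresses in the Polar Cone of Monotone Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Elements of the polar cone of monotone maps are divergences of positive
semidefinite measures. We ask whether the measure can be chosen to be a
function. For compactly supported elements in the plane, we prove that one
derivative suffices, while no modulus of continuity weaker than Lipschitz does.
In every higher dimension, we construct a smooth, compactly supported element
whose representing measure is unique and has a singular part.
\end{abstract}

\maketitle \tableofcontents


\section{Introduction}
\label{S:I}

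The projection problem
\begin{equation}
\label{E:PROJ}
  \inf_{f\in\COPT_\RHO} \int_{\R^d} |h(x)-f(x)|^2 \,\RHO(dx)
\end{equation}
yields the sticky particle solutions of pressureless gas dynamics if $d=1$ (see
\cite{NS}), and it underlies a time discretization of these equations in
several dimensions (see \cite{CSW}). Here $\RHO$ is a probability measure with
finite second moments, $h\in\L^2(\R^d,\RHO)$ is given, and $\COPT_\RHO$ is the
cone of monotone maps in $\L^2(\R^d,\RHO)$. If $f$ is the minimizer, then the
residual $g:=h-f$ lies in the {\em polar cone}
$$
  \COPT_\RHO^\perp := \Big\{ g\in\L^2(\R^d,\RHO) \colon
    \int_{\R^d} g\cdot f' \,d\RHO \LS 0
    \quad\text{for all $f'\in\COPT_\RHO$} \Big\}.
$$
Cavalletti and Westdickenberg \cite{CW} proved that for each $g \in
\COPT_\RHO^\perp$ the equation
\begin{equation}
\label{E:DIV}
  \nabla\cdot\MU = \F, \qquad \F := g\RHO,
\end{equation}
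is solved by a finite measure $\MU$ with symmetric, positive semidefinite
values. This measure is the Lagrange multiplier of the constraint in
\eqref{E:PROJ}. We call $\F$ the load and $\MU$ a stress.

If $d=1$, then $\MU$ is the primitive of $\F$, and so it is more regular than
the load. If $d\GS2$, then $\MU$ comes from the Hahn-Banach theorem. It need not
be unique, and only its total mass is estimated. This raises the question
whether measures are really needed: {\em if the load is a regular function, can
the stress be chosen to be a function?} Mollification does not answer it, since
it changes the load, and correcting the error by the linear theory of
\eqref{E:DIV} may destroy the sign of $\MU$.

The known regularity results for \eqref{E:DIV} concern the determinant. By
Serre's compensated integrability \cite{Serre}, refined in \cite{DRT}, the
function $(\det\MU)^{1/(d-1)}$ is integrable, and by \cite{DPR} the singular
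part of $\MU$ cannot have full rank. These results do not restrict stresses of
rank one. Up to a sign, \eqref{E:DIV} is also the equilibrium equation of
masonry, where the classical existence theory assumes that a regular stress is
available; see \cite{Anzellotti, GG}. The work closest to our question is that
of Lucchesi, \v{S}ilhav\'y, and Zani \cite{LSZ1, LSZ2}. For bodies with
supports and surface loads, which we do not treat, they distinguish loads
carried by a measure from loads carried by a square integrable stress. They
pass from the former to the latter by averaging, when a suitable parametrized
family of loads and stresses is given. We know of no earlier result that
derives the integrability of a stress from the regularity of the load alone.

In this paper, we answer the question for compactly supported loads. The answer
depends on the dimension. In the plane, {\em one derivative is lost}: loads in
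$\W^{1,p}$ have stresses in $\L^p$ for $1<p\LS\infty$, and loads of bounded
variation have integrable stresses, with an optimal logarithmic bound on
concentration. On the other hand, a load that is H\"older continuous with every
exponent below one may have no integrable stress. If $d\GS3$, then {\em even
$\C^\infty$ loads may have no integrable stress}, and in high dimensions they
can force the stress onto a subspace of large codimension. By duality, we also
find out when a map whose deformation tensor has a small negative part must be
close to a monotone map.

The planar estimates rest on a conservation law for stresses of constant
determinant. We test it with functions of the trace, following the strategy of
De~Pascale, Evans, and Pratelli \cite{DPEP} for the transport density. The
$\L^\infty$ bound uses the classical maximum principle for second derivatives
of solutions of the Monge-Amp\`ere equation; see \cite{CNS}. Our planar
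examples should be compared with those of Mooney \cite{Mooney}, who found
convex functions with bounded Monge-Amp\`ere density whose Hessian has a Cantor
part. The example for $d\GS3$ uses a fact from the membrane theory of shells:
on a cylinder, the normal load equals the curvature times the hoop stress, and
the remaining stress components follow by differentiating across the rulings;
see \cite{SMB} for instance. We use a monotone map to confine all stresses to a
family of cylinders, and we let the curvature vanish to infinite order.


\section{The Main Results}
\label{S:TMR}

Let $\S^d$ be the space of symmetric $(d\times d)$-matrices, with Frobenius
inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and identity
$\ONE$. Let $\S^d_+$ be the cone of positive semidefinite matrices. We write
$A_-$ for the negative part of $A\in\S^d$, so that $\|A_-\| = \DIST(A,\S^d_+)$,
and $e(u) := (Du+Du^\T)/2$ for the deformation tensor of a map $u$. As in
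\cite{CW}, the cone $\MON(\R^d)$ consists of the monotone $\C^1$ maps of $\R^d$
whose derivative has a limit at infinity. We denote by $B_r$ the open ball of
radius $r$ around the origin, by $\|\cdot\|_p$ the $\L^p$-norm for the Lebesgue
measure $\LEB^d$, by $\D$ the smooth functions with compact support, and by
$\#$ the push-forward. Absolutely continuous measures are identified with their
densities.

A {\em load} is a function $\F\in\L^1(\R^d;\R^d)$ with compact support. It is
{\em admissible} if $\int u\cdot\F \,dx \LS 0$ for all $u\in\MON(\R^d)$. A {\em
stress} for $\F$ is a finite $\S^d_+$-valued Borel measure $\MU$ such that
\begin{equation}
\label{E:WEAK}
  \int_{\R^d} u\cdot\F \,dx = -\int_{\R^d} \langle e(u),\MU(dx) \rangle
  \quad\text{for all $u\in\D(\R^d;\R^d)$.}
\end{equation}
Theorem~2.1 of \cite{CW} implies that every admissible load has a stress. The
converse, and the relation to $\COPT_\RHO^\perp$, are explained in
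Section~\ref{SS:S}.

\begin{theorem}[Planar Stresses]
\label{T:PLANE}
Let $\F\in\L^2(\R^2;\R^2)$ be an admissible load supported in $\bar{B}_1$, and
assume that $\nabla\cdot\F$ is a finite measure. Then $\F$ has a stress
$\MU\in\L^1(\R^2;\S^2_+)$ such that
\begin{equation}
\label{E:LOG}
  \int_{\R^2} \big( \TRACE\MU - t\|\F\|_2 \big)_+ \,dx
    \LS \frac{C}{\log t} \Big( \|\F\|_2 + |\nabla\cdot\F|(\R^2) \Big)
  \quad\text{for all $t\GS6$.}
\end{equation}
Whenever the right-hand sides are finite, the same stress satisfies
\begin{align}
  \|\MU\|_p &\LS C_p \Big( \|\F\|_{\max\{p,2\}} + \|(\nabla\cdot\F)_+\|_p \Big)
  \quad\text{for $1<p<\infty$,}
\label{E:LP}\\
  \|\MU\|_\infty &\LS C \|D\F\|_\infty.
\label{E:LINF}
\end{align}
Here $C$ is an absolute constant and $C_p$ depends only on $p$.
\end{theorem}

By the Sobolev embedding, the theorem applies to admissible loads in $\BV$, and
it gives $\|\MU\|_p \LS C_p\|D\F\|_p$ for $1<p\LS\infty$. Larger supports are
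handled by scaling. Our next result shows that a full derivative is needed, and
that the rate in \eqref{E:LOG} is optimal.

\begin{theorem}[Sharpness]
\label{T:SHARP}
Let $d=2$.
\begin{enumerate}
\item Let $\omega\colon(0,\infty)\longrightarrow(0,\infty)$ be nondecreasing,
with $\omega(r)/r\to\infty$ as $r\to0$. There is an admissible load $\F$ with
$|\F(x)-\F(x')| \LS C\omega(|x-x'|)$ that has exactly one stress $\MU$. In the
strip $\{|x_1|<1\}$ we have $\F=0$ and
$$
  \MU = (e_1\otimes e_1) \, \LEB^1\otimes\nu,
$$
where $\nu$ is a probability measure that is singular with respect to $\LEB^1$.
\item There is an admissible load in $\BV\cap\L^\infty$ that has exactly one
stress $\MU$, and $\int (\TRACE\MU-t)_+ \,dx \GS 1/(2\log t)$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Singular Stresses]
\label{T:SPACE}
Let $n\GS1$ and $d\GS(n+1)(n+2)/2$. There is an admissible load
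$\F\in\D(\R^d;\R^d)$ that has exactly one stress $\MU$. In the cube $(-1,1)^d$
we have $\F=0$ and
$$
  \MU = (e_1\otimes e_1) \, \HAUS^{d-n}|_L,
  \quad\text{where $L := \{ x_2=\ldots=x_{n+1}=0 \}$.}
$$
\end{theorem}

The case $n=1$ covers all $d\GS3$. We do not claim that the relation between
$n$ and $d$ is optimal for $n\GS2$. The proof also provides a smooth monotone
map $v$ with $\int v\cdot\F\,dx=0$. If $\RHO$ is the uniform distribution on a
large ball, then $v$ solves \eqref{E:PROJ} for $h:=v+\F$. Thus the datum and
the minimizer can both be smooth, while the Lagrange multiplier is unique and
has a singular part.

To state the dual form of these results, let $1\LS q<\infty$, with conjugate
exponent $p$, and let $l\GS0$ be an integer. We define the negative Sobolev
seminorm
$$
  \|u\|_{-l,q} := \sup\Big\{ \int_{\R^d} u\cdot\G \,dx \colon
    \SPT\G\subset\bar{B}_1, \; \|\G\|_{\W^{l,p}(\R^d)} \LS 1 \Big\}.
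$$

\begin{corollary}[One-Sided Korn Inequality]
\label{C:KORN}
Let $d\GS2$. There is a constant $C$ such that
\begin{equation}
\label{E:KORN}
  \inf_{v\in\MON(\R^d)} \|u-v\|_{-l,q} \LS C \|e(u)_-\|_{\L^q(B_1)}
  \quad\text{for all $u\in\C^1(\R^d;\R^d)$}
\end{equation}
if and only if $d=2$ and $l\GS1$.
\end{corollary}


\subsection{Supports}
\label{SS:S}

We will repeatedly use the following elementary fact.

\begin{lemma}
\label{L:SUPPORT}
Every stress $\MU$ for a load $\F$ is supported in the convex hull $K$ of
$\SPT\F$, and \eqref{E:WEAK} holds for all $u\in\C^1(\R^d;\R^d)$.
\end{lemma}

\begin{proof}
By cutting off at a large radius and using dominated convergence, we extend
\eqref{E:WEAK} to smooth maps with bounded derivative. Let $\sigma$ be smooth,
with $\sigma=0$ on $(-\infty,0]$ and $0<\sigma'\LS1$ on $(0,\infty)$. If
$K\subset\{\xi\cdot x\LS c\}$, then the choice $u(x) := \sigma(\xi\cdot x-c)\xi$
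shows that $\xi\cdot\MU\xi$ vanishes on $\{\xi\cdot x>c\}$. For $x_0\notin K$,
the vectors $\xi$ that strictly separate $x_0$ from $K$ form a nonempty open
set, which contains a basis. Since $\MU$ is positive semidefinite, it vanishes
near $x_0$. The second claim follows by cutting off and mollifying $u$.
\end{proof}

In particular, a load that has a stress is admissible, and all its stresses
satisfy
\begin{equation}
\label{E:MASS}
  \int_{\R^d} \TRACE\MU(dx) = -\int_{\R^d} x\cdot\F \,dx.
\end{equation}
Moreover, an admissible load $\F\in\L^2$ belongs to $\COPT_\RHO^\perp$ if
$\RHO$ is the uniform distribution on an open ball containing $K$. Indeed, the
mollifications of any $f\in\COPT_\RHO$ are monotone near $K$, so we can use
them in \eqref{E:WEAK} and pass to the limit. All our examples are therefore
elements of a polar cone $\COPT_\RHO^\perp$.


\subsection{Fields of Constant Determinant}
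\label{SS:CD}

The following a priori estimates do not depend on the value of the determinant.
All integrals and norms in this section are taken over $B_4\subset\R^2$.

\begin{proposition}
\label{P:APRIORI}
Let $\MU\in\C^\infty(\bar{B}_4;\S^2_+)$ satisfy $\det\MU=\EPS^2$ for a constant
$\EPS>0$. Define $\F:=\nabla\cdot\MU$ and $m:=\frac12\TRACE\MU$. If
$k>\max_{\partial B_4}m$ and $k\GS\|\F\|_2$, then
\begin{align}
  \int_{\{m>tk\}} m
    &\LS C\bigg( \frac{k}{\log^2t} + \frac{\|\nabla\cdot\F\|_1}{\log t} \bigg)
    &&\text{for $t>1$,}
\label{E:A1}\\
  \|m\|_p
    &\LS C_p \Big( k + \|\F\|_{\max\{p,2\}} + \|(\nabla\cdot\F)_+\|_p \Big)
    &&\text{for $1<p<\infty$,}
\label{E:A2}\\
  \|m\|_\infty &\LS k + 16\|D\F\|_\infty.
\label{E:A3}
\end{align}
\end{proposition}

\begin{proof}
We write
$$
  \MU = m\ONE+\Sigma,
  \qquad
  \Sigma = \begin{pmatrix} a&b\\ b&-a \end{pmatrix},
  \qquad
  a^2+b^2 = m^2-\EPS^2.
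$$
Notice that $m\GS\EPS$, hence $k>\EPS$, and that $\MU\LS2m\ONE$. The definition
of $\F$ reads
\begin{equation}
\label{E:SYSTEM}
  \partial_1a+\partial_2b = F_1-\partial_1m,
  \qquad
  \partial_1b-\partial_2a = F_2-\partial_2m.
\end{equation}

{\bf Step~1.} We multiply the vector identity \eqref{E:SYSTEM} by $\Sigma$ and
use $a\nabla a+b\nabla b=m\nabla m$. This gives
$$
  \Sigma\F-\MU\nabla m
    = \big( a\,\partial_2b-b\,\partial_2a, \;
      b\,\partial_1a-a\,\partial_1b \big).
$$
In the open set $\{m>\EPS\}$ the right-hand side equals $(a^2+b^2)
(\partial_2\vartheta,-\partial_1\vartheta)$, where $\vartheta$ is a local branch
of the argument of $a+ib$. We obtain the conservation law
\begin{equation}
\label{E:LAW}
  \nabla\cdot\bigg( \frac{\MU\nabla m-\Sigma\F}{m^2-\EPS^2} \bigg) = 0
  \quad\text{in $\{m>\EPS\}$.}
\end{equation}

{\bf Step~2.} Let $\Theta\GS0$ be continuous and piecewise $\C^1$ on
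$[0,\infty)$, with $\Theta=0$ on $[0,k]$. We put $\Theta':=0$ at the corners,
which is harmless because $\nabla m=0$ a.e.\ on each level set of $m$. Define
$$
  Q := \nabla m\cdot\MU\nabla m,
  \qquad
  Z(s) := \int_0^s r\,\Theta'(r)^2 \,dr.
$$
The function $\int_0^m (r^2-\EPS^2)\Theta'(r)^2\,dr$ is Lipschitz continuous and
has compact support in $B_4\cap\{m>\EPS\}$, so we can use it to test
\eqref{E:LAW}. With $\Theta,\Theta',Z$ evaluated at $m$, and using
$\Sigma=\MU-m\ONE$, we find
$$
  \int \Theta'^2Q
    = \int \Theta'^2\,\nabla m\cdot\MU\F - \int \F\cdot\nabla Z
    = \int \Theta'^2\,\nabla m\cdot\MU\F + \int Z\,\nabla\cdot\F.
$$
Since $\nabla m\cdot\MU\F \LS \frac12Q+m|\F|^2$, it follows that
\begin{equation}
\label{E:ENERGY}
  \int \Theta'^2Q \LS 2\int m\Theta'^2|\F|^2 + 2\int Z\,(\nabla\cdot\F)_+.
\end{equation}
On the other hand, the divergence of $\Theta^2\MU x$ has integral zero. Thus
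$$
  2\int m\Theta^2
    = -\int \Theta^2\,x\cdot\F - 2\int \Theta\Theta'\,x\cdot\MU\nabla m.
$$
As $|x|\LS4$, the first integrand on the right is bounded by $\frac12m\Theta^2
+ 8\Theta^2|\F|^2/m$, and $2|\Theta\Theta'\,x\cdot\MU\nabla m| \LS m\Theta^2 +
32\Theta'^2Q$. Together with \eqref{E:ENERGY}, this yields
\begin{equation}
\label{E:MASTER}
  \int m\Theta^2
    \LS C\int \Big( \frac{\Theta^2}{m}+m\Theta'^2 \Big)|\F|^2
      + C\int Z\,(\nabla\cdot\F)_+.
\end{equation}

{\bf Step~3.} We first choose $\Theta(s) := \min\{\log_+(s/k),\log t\}$. Then
$\Theta^2/s$ and $s\Theta'^2$ are both at most $1/k$, and $Z=\Theta\LS\log t$.
Since $\|\F\|_2\LS k$, we get \eqref{E:A1} from \eqref{E:MASTER}.

Next we choose $\Theta(s) := (s^{(p-1)/2}-k^{(p-1)/2})_+$. Then $s^p \LS
C_p(s\Theta^2+k^p)$ and $Z\LS C_ps^{p-1}$, so that \eqref{E:MASTER} implies
$$
  \int m^p \LS C_p \bigg( k^p + \int_{\{m>k\}} m^{p-2}|\F|^2
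    + \int m^{p-1}(\nabla\cdot\F)_+ \bigg).
$$
The middle term is at most $k^p$ if $p\LS2$, and at most
$\|m\|_p^{p-2}\|\F\|_p^2$ if $p>2$. The inequalities of H\"older and Young now
give \eqref{E:A2}.
\medskip

{\bf Step~4.} From $m\nabla m=a\nabla a+b\nabla b$ and $a^2+b^2\LS m^2$ we
obtain
$$
  m\Delta m-a\Delta a-b\Delta b = |\nabla a|^2+|\nabla b|^2-|\nabla m|^2 \GS 0.
$$
Differentiating \eqref{E:SYSTEM}, we also have
$$
  \Delta a = \partial_1F_1-\partial_2F_2-\partial_1^2m+\partial_2^2m,
  \qquad
  \Delta b = \partial_2F_1+\partial_1F_2-2\partial_1\partial_2m.
$$
Hence $a\Delta a+b\Delta b = \langle\Sigma,D\F-D^2m\rangle$, and therefore
$$
  \langle\MU,D^2m\rangle \GS \langle\Sigma,D\F\rangle
    \GS -\sqrt{2}\,m\|D\F\|_\infty.
$$
For every $K>\|D\F\|_\infty$ it follows that $\langle\MU,D^2(m+K|x|^2)\rangle
>0$. The function $m+K|x|^2$ must then attain its maximum on $\partial B_4$,
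which proves \eqref{E:A3}.
\end{proof}


\subsection{Proof of Theorem~\ref{T:PLANE}}
\label{SS:PLANE}

We use two known results on the planar Monge-Amp\`ere equation.
\begin{itemize}
\item[(a)] Let $A$ be a smooth field of positive definite symmetric matrices on
a closed disc, with $\det A\GS\EPS^2>0$. Then there is a function $\phi$, smooth
up to the boundary and zero on it, such that $D^2\phi+A$ is positive definite
and $\det(D^2\phi+A)=\EPS^2$. This is Theorem~1.1 of \cite{Guan}, with the zero
function as subsolution; see also \cite{JTY}.
\item[(b)] If $w$ is a smooth convex solution of $\det D^2w=1$ in a disc, then
$\|D^2w\|$ at the center is bounded in terms of the radius and $\sup|\nabla w|$.
This is due to Heinz \cite{Heinz}; see also \cite{CHO}.
\end{itemize}

We may assume that $k:=\|\F\|_2>0$. By \cite{CW} there is a stress $\NU$ for
$\F$, which is supported in $\bar{B}_1$ by Lemma~\ref{L:SUPPORT}. For
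$0<\EPS<1$ let $\F_\EPS$ and $\NU_\EPS$ be the standard mollifications at scale
$\EPS$, which are supported in $B_2$. We apply (a) on $\bar{B}_5$ with
$A:=\COF\NU_\EPS+\EPS\ONE$, and we define
$$
  \MU_\EPS := \COF(D^2\phi+A) = \COF D^2\phi+\NU_\EPS+\EPS\ONE.
$$
This field is positive definite, with $\det\MU_\EPS=\EPS^2$. Since $\COF
D^2\phi$ is divergence-free, we also have $\nabla\cdot\MU_\EPS=\F_\EPS$.

We claim that $\MU_\EPS$ is small away from the load. First notice that
$$
  \big\langle \COF(A+\tfrac12D^2\phi),D^2\phi \big\rangle
    = \det(D^2\phi+A)-\det A \LS 0.
$$
The coefficient matrix is positive definite, so $\phi\GS0$ by the maximum
principle. In the annulus $\{2\LS|x|\LS5\}$ the function
$$
  w(x) := \phi(x)/\EPS+(|x|^2-25)/2
$$
is locally convex and satisfies $\det D^2w=1$ and $w\GS-25/2$. It vanishes on
$\partial B_5$. Each point $x$ of the annulus lies on a chord of $B_5$ that is
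contained in the annulus, namely the one perpendicular to $x$. Hence $w\LS0$. If
$3\LS|x|\LS4$, then convexity gives $|\nabla w|\LS25$ in the disc of radius
$1/2$ around $x$. Since $\MU_\EPS=\EPS\COF D^2w$ there, we conclude from (b)
that
\begin{equation}
\label{E:SMALL}
  \|\MU_\EPS(x)\| \LS C\EPS
  \quad\text{for $3\LS|x|\LS4$.}
\end{equation}

For small $\EPS$ we can therefore apply Proposition~\ref{P:APRIORI} to
$\MU_\EPS$ and $k$. None of the norms of $\F$ in
\eqref{E:A1}--\eqref{E:A3} increases under mollification. By \eqref{E:A1} the
family $\MU_\EPS$ is bounded in $\L^1(B_4)$ and uniformly integrable, so a
subsequence converges weakly in $\L^1(B_4)$ as $\EPS\to0$. The limit $\MU$ is
positive semidefinite, solves $\nabla\cdot\MU=\F$ in $B_4$, and vanishes for
$|x|>3$ because of \eqref{E:SMALL}. Extended by zero, it is a stress for $\F$.

The left-hand sides of \eqref{E:LOG}--\eqref{E:LINF} are weakly lower
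semicontinuous. To obtain \eqref{E:LOG}, we use \eqref{E:A1} with $t/2$ in
place of $t$, noting that $\log(t/2)\GS\max\{1,\frac12\log t\}$ for $t\GS6$.
Estimates \eqref{E:LP} and \eqref{E:LINF} follow from \eqref{E:A2} and
\eqref{E:A3}, because $k$ is bounded by a multiple of $\|\F\|_{\max\{p,2\}}$
and by a multiple of $\|D\F\|_\infty$. \qed


\subsection{Families of Cables}
\label{SS:CABLES}

In this section and the next, we write $(x,y)$ for points of $\R^2$, and
subscripts $x,a$ denote partial derivatives. We show that a stress carried by a
smooth family of disjoint graphs is determined by its load.

\begin{proposition}
\label{P:CABLES}
Let $\Omega$ be either $\R^2$ or $\R\times(0,\infty)$. Let $\Psi(x,a) =
(x,Y(x,a))$ be a smooth diffeomorphism of $\Omega$ onto itself, with $Y_a>0$,
such that $Y,Y_x,Y_{xx}$ are bounded on bounded sets. Given nonnegative
$\beta,\mu\in\D(\R)$, we define $\tau:=(1,Y_x)$ and
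\begin{equation}
\label{E:CABLES}
  \MU\circ\Psi := \frac{\beta(x)\mu(a)}{Y_a} \,\tau\otimes\tau,
  \qquad
  \F\circ\Psi := \frac{\mu(a)}{Y_a} \,(\beta\tau)_x,
\end{equation}
both extended by zero outside $\Omega$. Then $\F$ is an admissible load, and
$\MU$ is its only stress.
\end{proposition}

\begin{proof}
Since the Jacobian of $\Psi$ is $Y_a$, both fields are integrable and have
compact support. For every test function $u$ we have
$$
  \int_{\R^2} \langle Du,\MU\rangle
    = \int_\Omega \beta\mu\,\tau\cdot(u\circ\Psi)_x \,dx\,da
    = -\int_{\R^2} u\cdot\F,
$$
so $\MU$ is a stress. Let $\MU'$ be another one.
\medskip

{\bf Step~1.} The measure $\MU'-\MU$ is symmetric and divergence-free, so there
is an Airy function $\phi$ with $D^2\phi=\COF(\MU'-\MU)$. By
Lemma~\ref{L:SUPPORT} it is affine outside a large disc, and we normalize it to
have compact support. A function on $\R^2$ whose Hessian is a finite measure is
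continuous; see \cite{Demengel}. If $\Omega$ is the upper half-plane, then
Lemma~\ref{L:SUPPORT} shows that $\phi$ is affine, hence zero, on the lower
half-plane. In both cases $\phi=0$ outside $\Omega$. We must show that
$\phi=0$ in $\Omega$.

Let $z_0\in\Omega$ and $\tau_0:=\tau(\Psi^{-1}(z_0))$. We claim that for every
$\psi$ of class $\C^2$ near $z_0$,
\begin{equation}
\label{E:TOUCH}
  \text{$\phi+\psi$ has a local maximum at $z_0$}
  \quad\Longrightarrow\quad
  \tau_0\cdot D^2\psi(z_0)\tau_0 \LS 0.
\end{equation}
Indeed, let $\tau_0^\perp$ be the rotation of $\tau_0$ by a right angle. Then
$$
  \tau_0\cdot D^2\phi\,\tau_0
    = \tau_0^\perp\cdot(\MU'-\MU)\tau_0^\perp
    \GS -\tau_0^\perp\cdot\MU\tau_0^\perp
$$
in the sense of distributions. The right-hand side is continuous in $\Omega$
and vanishes at $z_0$. If $\tau_0\cdot D^2\psi(z_0)\tau_0>0$, then near $z_0$
the continuous function $\phi+\psi$ is strictly convex on all lines parallel to
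$\tau_0$, which rules out a local maximum.
\medskip

{\bf Step~2.} Suppose that $\max\phi>0$. For small $\delta>0$ the maximum of
$\phi+\delta x^2$ over a large closed disc is then attained at a point where
$\phi>0$. This point lies in $\Omega$ and in the interior of the disc. As the
first component of $\tau$ is $1$, this contradicts \eqref{E:TOUCH}. Thus
$\phi\LS0$.
\medskip

{\bf Step~3.} For the reverse inequality we use a Hopf barrier, as in the proof
of the strong maximum principle for degenerate operators \cite{Bony}. Let
$\tilde\phi:=\phi\circ\Psi$ and suppose that $\tilde\phi(x_0,a_0)<0$. Choose
$\ell>0$ such that $\tilde\phi=0$ for $x\GS x_0+\ell/2$, and let
$$
  r(x,a) := x-x_0+K(a-a_0)^2,
  \qquad
  U := \{ x>x_0, \; r<\ell \}.
$$
We fix $K$ so large that $\bar{U}\subset\Omega$ and $\tilde\phi<0$ on
$\bar{U}\cap\{x=x_0\}$. Define $\psi$ by $\psi\circ\Psi = \tilde\psi :=
\delta(e^{-Nr}-e^{-N\ell})$, with $\delta>0$. By the chain rule,
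$$
  \tau\cdot(D^2\psi\circ\Psi)\tau
    = \tilde\psi_{xx}-\frac{Y_{xx}}{Y_a}\tilde\psi_a
    = \delta e^{-Nr} \Big( N^2+2NK(a-a_0)\frac{Y_{xx}}{Y_a} \Big),
$$
which is positive on $\bar{U}$ if $N$ is large. If $\delta$ is small, then
$\tilde\phi+\tilde\psi\LS0$ on $\partial U$, by Step~2 and the choice of $K$.
But this function is positive at $(x_0+\ell/2,a_0)\in U$. It therefore has a
local maximum in $U$, in contradiction to \eqref{E:TOUCH}.
\end{proof}


\subsection{Proof of Theorem~\ref{T:SHARP}}
\label{SS:SHARP}

We fix a nonnegative $\beta\in\D((-3,3))$ with $\beta=1$ on $[-2,2]$. To prove
(1), we repeatedly gather the cables into thin bundles. We use the norm
$$
  \|\G\|_\omega := \|\G\|_\infty
    + \sup_{z\neq z'} \frac{|\G(z)-\G(z')|}{\omega(|z-z'|)},
$$
which is finite on test functions. Let $R:=[-3,3]\times[-2,2]$, and let $\DIST$
be the bounded Lipschitz distance, which metrizes weak* convergence on bounded
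sets of measures on $R$. Fix a probability density $\mu\in\D((-1,1))$, and let
$b_j:=1+2^{-j}$.

Starting from $Y^0(x,a):=a$, we will construct smooth functions $Y^j$ on $\R^2$
such that $Y^j_a>0$, $|Y^j-a|\LS1-2^{-j}$, and $Y^j$ does not depend on $x$ for
$|x|\LS b_j$. The corresponding fields $\MU_j,\F_j$ in \eqref{E:CABLES} are
smooth and supported in $R$. For $|x|\LS b_j$ we have $\F_j=0$ and
$\MU_j=\mu_j(y)\,e_1\otimes e_1$, with a probability density
$\mu_j\in\D((-2,2))$. For $j\GS1$ we will also have open sets $U_j\subset\R$
with
\begin{equation}
\label{E:CONC}
  \LEB^1(U_j) \LS 2^{2-j},
  \qquad
  \int_{U_j} \mu_j \,dy > 1-2^{1-j}.
\end{equation}

{\bf Step~1.} Suppose that $Y^j$ and $U_j$ have been constructed, with $j\GS1$.
There is $\delta_j>0$ such that every stress $\NU$ of every load $\G$ supported
in $R$ with $\|\G-\F_j\|_\infty\LS\delta_j$ satisfies
\begin{equation}
\label{E:STABLE}
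  \DIST(\NU,\MU_j) \LS 2^{-j},
  \qquad
  \TRACE\NU\big( (-1,1)\times U_j \big) > 2(1-2^{1-j}).
\end{equation}
Indeed, consider loads supported in $R$ that converge uniformly to $\F_j$. Any
stresses for them are supported in $R$ and have bounded mass, by
Lemma~\ref{L:SUPPORT} and \eqref{E:MASS}. Every weak* limit point is a stress
for $\F_j$, hence equal to $\MU_j$ by Proposition~\ref{P:CABLES}. The claim
follows from \eqref{E:CONC}, since the mass of an open set is weak* lower
semicontinuous. We set $\delta_0:=1$.
\medskip

{\bf Step~2.} Let $j\GS0$ and $\EPS:=2^{-j-1}$. Choose $\chi\in\D((-b_j,b_j))$
with $0\LS\chi\LS1$ and $\chi=1$ on $[-b_{j+1},b_{j+1}]$. Choose a smooth
$1$-periodic function $\psi$ such that $1+\psi'>0$ everywhere and
$1+\psi'\LS\EPS$ on $[0,1-\EPS]$. For $0<h\LS1$ we define
$$
  T_h(x,s) := s+h\chi(x)\psi(s/h),
  \qquad
  Y^{j+1}(x,a) := T_h\big( x,Y^j(x,a) \big).
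$$
The derivative $\partial_sT_h=1+\chi(x)\psi'(s/h)$ has a positive lower bound
independent of $h$. Hence $Y^{j+1}$ has the three properties listed above if
$h\|\psi\|_\infty\LS\EPS$.

Let $A_h$ be the set of $s\in(-2,2)$ with $s/h\in(0,1-\EPS)+\mathbb{Z}$, and let
$U_{j+1}:=T_h(0,A_h)$. Then $\LEB^1(U_{j+1})\LS4\EPS$, and $\int_{U_{j+1}}
\mu_{j+1} = \int_{A_h}\mu_j \to 1-\EPS$ as $h\to0$. Therefore \eqref{E:CONC}
holds for $j+1$ if $h$ is small.

By \eqref{E:CABLES}, the load changes by $\F_{j+1}-\F_j=fe_2$, where
$$
  f\big( x,T_h(x,s) \big)
    = \frac{h\,\chi''(x)\,\psi(s/h)\,\mu_j(s)}{1+\chi(x)\psi'(s/h)}.
$$
The first derivatives of the right-hand side are bounded independently of $h$,
and so are those of the inverse of $(x,s)\mapsto(x,T_h(x,s))$. Thus $|f|\LS
C_jh$ and $|\nabla f|\LS C_j$. Since $\omega$ is nondecreasing, we obtain
$$
  \|f\|_\omega \LS C_jh+2C_j\sup_{0<r\LS h}\frac{r}{\omega(r)}
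    \longrightarrow 0
  \quad\text{as $h\to0$.}
$$
We fix $h$ so small that, in addition, $\|\F_{j+1}-\F_j\|_\omega \LS
2^{-j-1}\min\{\delta_0,\ldots,\delta_j\}$.
\medskip

{\bf Step~3.} The loads $\F_j$ converge in $\|\cdot\|_\omega$ to an admissible
load $\F$, which vanishes for $|x|<1$ and satisfies
$\|\F-\F_j\|_\infty\LS\delta_j$ for all $j$. By \eqref{E:STABLE}, every stress
for $\F$ is the weak* limit of the sequence $\MU_j$. Hence there is exactly one
stress $\MU$. In the strip $\{|x|<1\}$ it equals $(e_1\otimes e_1)\,
\LEB^1\otimes\nu$, where the probability measure $\nu$ is the limit of the
$\mu_j$. By \eqref{E:STABLE} again, we have $\nu(U_j)>1-2^{1-j}$. Thus $\nu$ is
concentrated on $\bigcap_i\bigcup_{j\GS i}U_j$, which is a Lebesgue null set by
\eqref{E:CONC}. This proves (1).
\medskip

{\bf Step~4.} To prove (2), let $\lambda$ be the square of a function in
$\D((-2,2))$ that equals $1$ on $[-1,1]$, so that $\lambda'^2\LS C\lambda$. Now
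let $\mu\in\D(\R)$ be nonnegative with $\mu=1$ on $[0,1]$. On
$\Omega:=\R\times(0,\infty)$ we consider $Y(x,a) := a\,e^{-\lambda(x)/a}$. Then
$$
  Y_a = \Big( 1+\frac{\lambda}{a} \Big)e^{-\lambda/a} \in (0,1],
  \qquad
  Y_x = -\lambda'e^{-\lambda/a},
  \qquad
  f := \frac{Y_{xx}}{Y_a} = \frac{\lambda'^2-a\lambda''}{a+\lambda}.
$$
The function $f$ is bounded, so Proposition~\ref{P:CABLES} applies. In $\Omega$
the load is given by $\F=(\beta'(x)\mu(y),g)$ with $g\circ\Psi=\mu f$. Direct
differentiation shows that
$$
  |f_a| \LS \frac{C\lambda}{(a+\lambda)^2},
  \qquad
  |f_x| \LS C\big( 1+a^{-1/2} \big).
$$
Hence $(\mu f)_a$ and $(\mu f)_x$ are integrable over $\Omega$. We have
$$
  (\partial_yg\circ\Psi)\,Y_a = (\mu f)_a,
  \qquad
  (\partial_xg\circ\Psi)\,Y_a = Y_a(\mu f)_x-Y_x(\mu f)_a,
$$
and so $g\in\W^{1,1}(\Omega)\cap\L^\infty(\Omega)$. It follows that
$\F\in\BV\cap\L^\infty$ on $\R^2$.

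For $|x|<1$ and small $a>0$ we have $\TRACE\MU\circ\Psi = \frac{a}{1+a}e^{1/a}
\GS 2e^{1/(2a)}$. If $t$ is large, then $\TRACE\MU\GS2t$ on the image $E$ of
$(-1,1)\times(0,1/(2\log t))$ under $\Psi$. Therefore
$$
  \int_{\R^2} (\TRACE\MU-t)_+ \GS \frac12\int_E \TRACE\MU = \frac{1}{2\log t},
$$
which proves (2). \qed


\subsection{Proof of Theorem~\ref{T:SPACE}}
\label{SS:SPACE}

We write $x=(y,z)\in\R^{n+1}\times\R^N$, where $N:=d-n-1\GS n(n+1)/2$. We can
then choose unit vectors $\xi_1,\ldots,\xi_N\in\R^{n+1}$ orthogonal to $e_1$,
not necessarily distinct, such that the matrices $\xi_j\otimes\xi_j$ span the
symmetric matrices on $e_1^\perp$.
\medskip

{\bf Step~1.} We first construct a singular stress with smooth load in
$\R^{n+1}$. It consists of a bar that is held by a fan at each end. Let
$\theta\GS0$ be a smooth function on the unit sphere, supported in
$\{\hat{y}_1>0\}$, such that $\int\theta(\hat{y})\hat{y}\,d\HAUS^n=e_1$. Let
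$\zeta\in\D(\R)$ be nonnegative and equal to $1$ near zero. With
$\hat{y}:=y/|y|$, we define the integrable field
$$
  T(y) := \theta(\hat{y})\,\zeta(|y|)\,|y|^{-n} \,\hat{y}\otimes\hat{y}.
$$
Integration by parts along rays gives $\nabla\cdot T = e_1\delta_0 +
\theta(\hat{y})\zeta'(|y|)|y|^{-n}\hat{y}$, where the last term is a test
function. The bar $(e_1\otimes e_1)\HAUS^1|_{[-e_1,e_1]}$ has divergence
$e_1(\delta_{-e_1}-\delta_{e_1})$. Hence the Dirac masses cancel in the
divergence of
$$
  S_0 := (e_1\otimes e_1)\,\HAUS^1|_{[-e_1,e_1]} + T(y-e_1) + T(-y-e_1),
$$
and $\nabla\cdot S_0\in\D(\R^{n+1};\R^{n+1})$. The two fans vanish for
$|y_1|<1$.
\medskip

{\bf Step~2.} We now place copies of $S_0$ on a family of curved sheets. Let
$\gamma$ be the smooth function with $\gamma(0)=\gamma'(0)=0$ and
$\gamma''(s)=e^{-1/s^2}$ for $s\neq0$. Define
$$
  \Gamma(y) := \big( \gamma(\xi_j\cdot y) \big)_{j=1}^N,
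  \qquad
  \Phi(y,z) := \big( y,z+\Gamma(y) \big),
  \qquad
  P(y) := \begin{pmatrix} \ONE\\ D\Gamma(y) \end{pmatrix}.
$$
Then $\Phi$ is a volume preserving diffeomorphism of $\R^d$, and $P=D_y\Phi$.
For any compactly supported $\S^{n+1}$-valued measure $S$ on $\R^d$ let
$\widehat{S} := \Phi\#(PSP^\T)$. By the chain rule, we have $\int\langle
Du,\widehat{S}\rangle = \int\langle D_y(u\circ\Phi),PS\rangle$ for all test
functions $u$. Computing the divergence of $PS$ with respect to $y$, we obtain
\begin{equation}
\label{E:LIFT}
  \nabla\cdot\widehat{S} = \Phi\#\bigg( P\,(\nabla_y\cdot S)
    + \sum_{j=1}^N \gamma''(\xi_j\cdot y)\,(\xi_j\cdot S\xi_j)\,e_{n+1+j} \bigg)
\end{equation}
in the sense of distributions.

Let $\eta\in\D(\R^N)$ be nonnegative, with $\eta=1$ on $[-1,1]^N$. We define
$$
  S(dy,dz) := S_0(dy)\,\eta(z)\,dz,
  \qquad
  \MU := \widehat{S},
  \qquad
  \F := \nabla\cdot\MU.
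$$
We claim that $\F$ is smooth. The first term in \eqref{E:LIFT} is smooth by
Step~1. The bar does not contribute to $\xi_j\cdot S_0\xi_j$, because
$\xi_j\cdot e_1=0$. So $\xi_j\cdot S_0\xi_j$ is a function that is smooth away
from $\pm e_1$, and near these points its derivatives of order $i$ are
$O(|y\mp e_1|^{-n-i})$. On the other hand, $\gamma''$ vanishes to infinite
order at zero, and $|\xi_j\cdot y|\LS|y\mp e_1|$. All derivatives of
$\gamma''(\xi_j\cdot y)(\xi_j\cdot S_0\xi_j)$ therefore tend to zero at $\pm
e_1$, which proves the claim.

Thus $\F\in\D(\R^d;\R^d)$ is an admissible load with stress $\MU$. Since
$\Gamma$ and $D\Gamma$ vanish on the bar, $\MU$ has the required form in
$(-1,1)^d$, and $\F=0$ there.
\medskip

{\bf Step~3.} We show that every stress $\MU'$ for $\F$ is tangent to the
sheets. Let $\kappa$ be a primitive of $\gamma'^2$, and consider the map
$$
  v(y,z) := \Big( \sum_{j=1}^N \kappa(\xi_j\cdot y)\,\xi_j, \;
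    z-2\Gamma(y) \Big).
$$
For every vector $X=(X',X'')\in\R^{n+1}\times\R^N$ we compute
$$
  X\cdot e(v)X = |X''-D\Gamma(y)X'|^2.
$$
So $v$ is monotone, and the kernel of $e(v)$ is the range of $P$. By
Lemma~\ref{L:SUPPORT}, the measure $\MU'$ has compact support and
$$
  \int_{\R^d} \langle e(v),\MU'(dx)\rangle
    = -\int_{\R^d} v\cdot\F \,dx
    = \int_{\R^d} \langle e(v),\MU(dx)\rangle = 0.
$$
As $e(v)$ and $\MU'$ are both positive semidefinite, the density of $\MU'$ with
respect to $\TRACE\MU'$ has its range in the range of $P$ almost everywhere.
Therefore $\MU'=\widehat{S'}$, where $S'$ is the push-forward under $\Phi^{-1}$
of the upper left block of $\MU'$.
\medskip

{\bf Step~4.} Let $H:=S'-S$, so that $\nabla\cdot\widehat{H}=0$. Reading off
first the $y$-components and then the $z$-components of \eqref{E:LIFT}, we find
\begin{equation}
\label{E:DIFF}
  \nabla_y\cdot H = 0,
  \qquad
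  \gamma''(\xi_j\cdot y)\,(\xi_j\cdot H\xi_j) = 0
  \quad\text{for $j=1,\ldots,N$.}
\end{equation}
By the second identity, the measure $\xi_j\cdot H\xi_j$ is concentrated on
$\{\xi_j\cdot y=0\}$. We test the first identity with
$\delta\,\sigma(\xi_j\cdot y/\delta)\,\varphi(y,z)\,\xi_j$, where
$\varphi\in\D(\R^d)$ is arbitrary and $\sigma\in\D(\R)$ satisfies
$\sigma'(0)=1$. This gives
$$
  \int_{\R^d} \sigma'(\xi_j\cdot y/\delta)\,\varphi\;\xi_j\cdot H(dx)\xi_j
    = O(\delta).
$$
Letting $\delta\to0$ and using dominated convergence, we see that the
restriction of $\xi_j\cdot H\xi_j$ to $\{\xi_j\cdot y=0\}$ is zero. Hence
$\xi_j\cdot H\xi_j=0$ for all $j$.

By the choice of the $\xi_j$, we have $H_{ik}=0$ for all $i,k\GS2$. Then
\eqref{E:DIFF} gives $\partial_1H_{i1}=0$ for $i\GS2$, and so $H_{i1}=0$ because
$H$ has compact support. In the same way, we finally obtain
$\partial_1H_{11}=0$ and $H_{11}=0$. We conclude that $\MU'=\MU$. \qed


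\subsection{Proof of Corollary~\ref{C:KORN}}
\label{SS:KORN}

Let $d=2$. It suffices to prove \eqref{E:KORN} for $l=1$. The set of fields
$\G$ in the definition of $\|\cdot\|_{-1,q}$ is convex and compact in $\L^1$.
By the minimax theorem, we have
$$
  \inf_{v\in\MON(\R^2)} \|u-v\|_{-1,q}
    = \sup_\G \inf_{v\in\MON(\R^2)} \int_{\R^2} (u-v)\cdot\G \,dx.
$$
The inner infimum equals $\int u\cdot\G\,dx$ if $\G$ is admissible, and
$-\infty$ otherwise. In the first case, Theorem~\ref{T:PLANE} and
Lemma~\ref{L:SUPPORT} provide a stress $\MU$ supported in $\bar{B}_1$ with
$\|\MU\|_p\LS C_p$. Then
$$
  \int_{\R^2} u\cdot\G \,dx
    = -\int_{B_1} \langle e(u),\MU\rangle \,dx
    \LS \int_{B_1} \langle e(u)_-,\MU\rangle \,dx
    \LS C_p\|e(u)_-\|_{\L^q(B_1)}.
$$

In the remaining cases, let $\F$ be the load from Theorem~\ref{T:SHARP}(1) if
$d=2$ and $l=0$, or from Theorem~\ref{T:SPACE} if $d\GS3$. We rescale it to be
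supported in $B_1$. Then $\F\in\W^{l,p}$ is admissible and has no integrable
stress. Suppose that \eqref{E:KORN} holds. Since $\int u\cdot\F \LS
\int(u-v)\cdot\F$ for all $v\in\MON(\R^d)$, we get
$$
  \int_{\R^d} u\cdot\F \,dx \LS C'\|e(u)_-\|_{\L^q(B_1)}
  \quad\text{for all $u\in\C^1(\R^d;\R^d)$.}
$$
Thus $e(u)\mapsto\int u\cdot\F\,dx$ is a well-defined linear map on a subspace
of $\L^q(B_1;\S^d)$, dominated by the sublinear functional $A\mapsto
C'\|A_-\|_{\L^q(B_1)}$. By the Hahn-Banach theorem, it has a dominated
extension, which we can write as $A\mapsto-\int\langle A,\MU\rangle\,dx$ with
$\MU\in\L^p(B_1;\S^d)$. The extension is nonpositive on positive semidefinite
fields, so $\MU$ takes values in $\S^d_+$. Extended by zero, $\MU$ is an
integrable stress for $\F$, which is a contradiction. \qed


\end{document}
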